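# The Asymptotically Exact Trade-off Between Triggering Events and Packet Length for Nash Equilibrium Seeking in Lipschitz, Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compression shortens the packets of a distributed Nash equilibrium (NE) seeking algorithm, and event triggering makes them fewer. We determine how far the two savings can be combined in the worst case. The setting is an $n$-player game with scalar actions, a Lipschitz and restricted strongly monotone mapping, and an NE in a known ball, played over a known strongly connected digraph. With $K$ iterations, $M$ transmissions and $B$-bit packets, the least achievable error is $\hat B^{-(1+o(1))T}$ as $\hat B=2+B+\log_2(1+K/M)\to\infty$, with the graph and the game constants fixed. Here $T$ is the value of a finite scheduling problem on the graph. The formula is uniform over all budgets that let every player hear from every other. Its converse covers all compressors and all deterministic or stochastic triggers. When also $K\ge M\to\infty$, the optimal error $\varepsilon$ obeys $M\log\hat B\sim\chi\log(1/\varepsilon)$ with $\binom n2\le\chi\le2(n-1)^2$, and $\chi=\binom n2$ exactly when the graph is Hamiltonian. We also prove a converse valid at every packet length, and find the exponent for smoother games when $K$ and $M$ are fixed.

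## I. INTRODUCTION

Noncooperative games model traffic, power and sensor networks in which each agent knows only its own cost. To find an NE the agents must exchange messages, and these are often more expensive than local computation.

Two remedies have been studied widely. Compression reduces the length of a packet [2], [3], and linear convergence is now known with only logarithmically many bits per transmission [4]. Event triggering reduces the number of packets [5]. Chen, Huo, Wu, Dey and Shi [1] combined the two in the algorithms ETC-DNES and SETC-DNES. They reported large savings in both resources, the largest with a stochastic trigger.

These works give sufficient conditions for particular algorithms to converge. They do not say how many events are necessary at a given packet length, or whether a better trigger could save more. Huo et al. [5] leave the trade-off between communication rate and convergence rate to future work. Ren et al. [4] do the same for the trade-off between bits and convergence rate.

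Communication complexity provides bounds on the total number of bits for convex optimization [6], [7] and for fixed points [8]. Trade-offs between rounds and message length are known for pointer chasing [9], [10] and low-dimensional optimization [11], [12]. For two players, our finite-budget exponent is the analogue of those results. With more players, each holds only one coordinate of the solution, and their information about one another has different ages. The order of speaking may also depend on the game, and transmission times carry information, as is well known in event-triggered control [13].

This paper solves the joint problem to leading order for the game class of [1], with the NE in a known ball. The contributions are as follows.

1. For a fixed graph and fixed game constants, the optimal error is $\hat B^{-(1+o(1))T(K,M)}$ as $\hat B\to\infty$, uniformly over all budgets with $T(K,M)>0$ (**Theorem 1**). To leading order, state-dependent and stochastic triggers are worth only the bits that timing can encode.
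2. When iterations are not scarce, the exchange rate between events and packet length is a graph constant $\chi$. Topology changes it by less than a factor of four, and the optimal graphs are exactly the Hamiltonian ones (**Theorem 2**).
3. For each communication rate $p$, the optimal convergence factor is $B^{-\gamma(p)+o(1)}$ as $K,B\to\infty$. We evaluate $\gamma(p)$ within a factor of six on every graph (**Theorem 3**).
4. We give a non-asymptotic converse (**Theorem 4**). At a fixed global condition number and high accuracy, it shows that any $\hat B\le2^n$ saves at most a factor $O(\log n)$ in events over quantized gradient play.
5. For fixed $K$ and $M$, we find the exact exponent as $B\to\infty$ for game mappings with $s$ bounded derivatives (**Theorem 5**).

The converse uses the density-restoring partition of Göös, Pitassi and Watson [14], which was applied to pointer chasing in [15]. Its nested hard instances are in the spirit of [11], [12]. The new ingredients are the level recursion (1), a packing bound under restricted monotonicity, and a way to handle adaptive triggers whose loss does not grow with the horizon.

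*Notations:* Logarithms are to base 2, and $y_+=\max\{y,0\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. For a word $u$, $|u|$ is its length and $u_{<a}$ is its prefix of length $a-1$. We write $u\preceq w$ if $u$ is a prefix of $w$.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Network Model

The agents form a digraph $G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,n\}$ and $n\ge2$. An edge $(j,i)$ lets $j$ send to $i$.

**Assumption 1.** $G$ is strongly connected.

Let $d(j,i)$ be the distance from $j$ to $i$, and let $\bar d$ be its average over ordered pairs $j\neq i$. A *flood* from $i$ lists the agents in breadth-first order from $i$ and lets all but the last transmit, one per iteration. It informs everybody using $n-1$ transmissions.

### B. Games

Agent $i$ has an action $x_i\in\mathbb R$ and a cost $J_i(\mathbf x)$. Write $F_i=\partial J_i/\partial x_i$ and $\mathbf F=(F_1,\dots,F_n)$. Fix $0<\mu<L$, and put $\kappa=L/\mu$ and $\lambda=(L-\mu)/(L+\mu)$.

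**Assumption 2.** Each $J_i$ is strongly convex and continuously differentiable in $x_i$.

**Assumption 3.** There is an NE $\mathbf x^\star$ with $\|\mathbf x^\star\|\le1$, and $\langle\mathbf F(\mathbf x),\mathbf x-\mathbf x^\star\rangle\ge\mu\|\mathbf x-\mathbf x^\star\|^2$ for all $\mathbf x$.

**Assumption 4.** Each $F_i$ is $L$-Lipschitz.

The NE is then the unique zero of $\mathbf F$.

### C. Problem Formulation

A *protocol* runs for $K$ iterations. In each one, every agent either stays silent or broadcasts a packet of at most $B\ge0$ bits to its out-neighbors. A broadcast is called an *event*. An agent's decision is an arbitrary function of its own cost, a shared random seed, and the contents, senders and times of the packets it received in earlier iterations. The graph and all parameters are known to everybody. At the end, agent $i$ outputs an estimate $\mathbf x_{(i)}\in\mathbb R^n$. This model includes the algorithms of [1] once their packets are encoded with finitely many bits.

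Fix any $\beta\in(0,1]$.

**Definition 1.** For $K,M\geq1$, let $\varepsilon^\star(K,M,B)$ be the infimum of all $\varepsilon$ for which some protocol has the following property. On every game satisfying Assumptions 2–4, with probability at least $\beta$, it uses at most $M$ events and $\max_i\|\mathbf x_{(i)}-\mathbf x^\star\|\le\varepsilon$.

Our goal is to determine $\varepsilon^\star$. Throughout,
$$\hat B=2+B+\log(1+K/M),\qquad N=\min\{K,M\}.$$

### D. Schedules and Levels

A *schedule* $\sigma$ of length $\ell$ is a sequence of $\ell$ subsets of $\mathcal V$. Its events are the pairs $(i,k)$ with $i$ in the $k$-th subset, and $|\sigma|$ is their number. An event $(j,k')$ *reaches* a pair $(i,k)$ if $k'<k$ and either $j=i$ or $(j,i)\in\mathcal E$. It also reaches $(i,k)$ if it reaches an event that does.

For $\mathbf a\in\mathbb R^{n-1}$, let $\Phi(\mathbf a)$ be the unique solution $t$ of
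$$\sum_j(t-a_j)_+=1.\tag{1}$$
The map $\Phi$ is symmetric and nondecreasing, and it commutes with adding a constant to all arguments. Also $\Phi(\mathbf 0)=1/(n-1)$ and
$$\Phi(\mathbf a)\le\min\Big\{1+\min_ja_j,\ \frac{1+\sum_ja_j}{n-1}\Big\}.\tag{2}$$

**Definition 2.** The *level* of an event $e=(i,k)$ is defined recursively by $t(e)=\Phi\big((t_j(i,k))_{j\ne i}\big)$. Here $t_j(i,k)$, also written $t_j(e)$, is the largest level of an event of $j$ that reaches $(i,k)$, or $0$ if there is none. Set
$$T_i(\sigma)=\min_{j\ne i}t_j(i,\ell+1),\qquad T(\sigma)=\min_iT_i(\sigma).$$
Let $U(\sigma)$ be the largest level in $\sigma$, or $0$ if there is no event. Let $T(K,M)$ be the maximum of $T(\sigma)$ over schedules with length at most $K$ and at most $M$ events.

The levels of one agent's events are nondecreasing in time, and every level is at least $1/(n-1)$. Thus $T(K,M)>0$ exactly when some schedule within the budgets lets every agent hear from every other.

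**Lemma 1.** *Under Assumption 1, the following hold.*

*(a) Deleting empty iterations changes no level, and adding events lowers none.*

*(b) For concatenations, $T(\sigma\sigma')\ge T(\sigma)+T(\sigma')$ and $U(\sigma\sigma')\le U(\sigma)+U(\sigma')$. Also $T(\sigma)\le U(\sigma)\le\ell/(n-1)$.*

*(c) Appending a suitable flood to $\sigma$ gives a schedule with $T\ge U(\sigma)-1$.*

*(d) $T(K,M)\ge\lfloor N/(2n-2)\rfloor/(n-1)$.*

*(e) If $\sigma_1,\dots,\sigma_Z$ have in total at most $K$ nonempty iterations and $M$ events, then $\sum_zU(\sigma_z)\le T(K,M)+6Z$.*

*Proof.* Parts (a) and (b) follow by induction on time from the properties of $\Phi$. For (c), let $e$ be an event of level $U(\sigma)$. By (2), every $t_j(e)$ is at least $U(\sigma)-1$, so flood from the agent of $e$. For (d), gather to one agent along an in-tree, flood from it, and repeat.

For (e), append a flood to each $\sigma_z$ as in (c), concatenate, and delete empty iterations. The result has $U\ge\sum_zU(\sigma_z)-Z$. Now remove its last $(Z+1)n$ iterations, or all of them if there are fewer. This lowers $U$ by at most $2(Z+1)$. What remains is empty or has at most $K-n$ iterations and $M-n$ events. By (c), it has $U\le T(K,M)+1$. ∎

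## III. LIST-BASED DISTRIBUTED NE SEEKING ALGORITHM (L-DNES)

This section shows that an event of level $t$ can describe the sender's optimality condition to precision $Q^{-t}$ using about $Q$ bits.

### A. Algorithm Development

Suppose agent $i$ knows the condition $F_j=0$ to precision $Q^{-t_j}$ for each $j\ne i$. Informally, the NE then lies in a curved box with these widths. At resolution $Q^{-t}$, the agent's own condition meets about $Q^{\sum_j(t-t_j)_+}$ cells of the box. Equation (1) picks the finest resolution at which these cells fit in one packet.

Fix $Q\ge2$ and a schedule of length at most $\ell$. Put $\alpha=3n\kappa$ and $h=Q^{-\ell}/(4n\kappa)$. Let $\Lambda$ be a public $h$-net inside the unit ball, with $|\Lambda|\le(3/h)^n$. Given an agent $i$ and positive numbers $\delta_1,\dots,\delta_n$, call $\mathbf x$ and $\mathbf y$ *compatible* if $\|\mathbf x-\mathbf y\|\le\delta_i$ or
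$$\|\mathbf x-\mathbf y\|\le\alpha\min\{\delta_j,|x_j-y_j|\}\quad\text{for some }j.\tag{3}$$

**Algorithm 1: L-DNES at agent $i$**

*Memory.* For each $j\ne i$, keep the list $P_{e'}$ of the latest event $e'$ of $j$ that has arrived, and let $C_j=\{\mathbf x\in\Lambda:\operatorname{dist}(\mathbf x,P_{e'})\le Q^{-t(e')}\}$. If none has arrived, let $C_j=\Lambda$.

*At each own event $e$:*

1. Set $\delta_i=Q^{-t(e)}$, and $\delta_j=Q^{-t_j(e)}$ for $j\ne i$.
2. Form $S=\{\mathbf x\in\bigcap_{j\ne i}C_j:|F_i(\mathbf x)|\le L\delta_i\}$.
3. Among the points of $S$ that are compatible with every point of $S$, choose a maximal set $P_e$ with pairwise distances greater than $\delta_i$.
4. Broadcast $P_e$ and all stored lists.

*Output.* Any $\mathbf x_{(i)}\in\bigcap_{j\ne i}C_j$ with $|F_i(\mathbf x_{(i)})|\le LQ^{-T_i(\sigma)}$.

### B. Convergence Analysis

Let $\hat{\mathbf x}\in\Lambda$ be a point within $h$ of $\mathbf x^\star$. Assumptions 1–4 are in force in this subsection.

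**Lemma 2.** *Suppose $\delta_i\ge4n\kappa h$, $\hat{\mathbf x}\in S$, and $|F_j|\le2L\delta_j$ on $S$ for all $j$. Then step 3 gives $\operatorname{dist}(\hat{\mathbf x},P_e)\le\delta_i$ and*
$$|P_e|\le(2\alpha^2)^n\prod_{j\neq i}\max\{1,\delta_j/\delta_i\}.$$

*Proof.* Take $\mathbf x\in S$ with $\hat r=\|\mathbf x-\hat{\mathbf x}\|>\delta_i$, and let $r=\|\mathbf x-\mathbf x^\star\|$. Since $h\le\hat r/(4n\kappa)$, we have $r\ge7\hat r/8$. By Assumption 3, some $j$ satisfies $|F_j(\mathbf x)|\,|x_j-x_j^\star|\ge\mu r^2/n$.

The bound $|F_j(\mathbf x)|\le Lr$ gives $|x_j-x_j^\star|\ge r/(n\kappa)$, and hence $|x_j-\hat x_j|\ge5\hat r/(8n\kappa)$. The bound $|F_j(\mathbf x)|\le2L\delta_j$ gives $r\le2n\kappa\delta_j$. So (3) holds for $\mathbf x$ and $\hat{\mathbf x}$. Thus $\hat{\mathbf x}$ is compatible with all of $S$, and the first claim follows from maximality.

For the second claim, give $\mathbf x$ the color whose $j$-th entry is $\lfloor\alpha x_j/\delta_i\rfloor$ modulo $\lceil\alpha^2\delta_j/\delta_i\rceil+1$. By (3), distinct $\mathbf x,\mathbf y\in P_e$ satisfy
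$$1<\alpha|x_j-y_j|/\delta_i\le\alpha^2\delta_j/\delta_i$$
for some $j$. Their colors therefore differ. The $j$-th modulus is at most $2\alpha^2\max\{1,\delta_j/\delta_i\}$. ∎

**Lemma 3.** *L-DNES uses packets of at most $C(n,\kappa,\ell)\,Q\log Q$ bits, and $\|\mathbf x_{(i)}-\mathbf x^\star\|\le2\kappa\sqrt n\,Q^{-T_i(\sigma)}$.*

*Proof.* We claim that, at agent $i$ and iteration $k$, the set $C_j$ contains $\hat{\mathbf x}$ and $|F_j|\le2LQ^{-t_j(i,k)}$ on it. This is true for $C_j=\Lambda$. If it holds before an event $e$, then Lemma 2 applies to $e$. Its first conclusion and Assumption 4 give the claim for the set built from $P_e$.

By Lemma 2 and (1), each list has at most $(2\alpha^2)^nQ$ points. A packet holds at most $n$ lists, and a point costs $\lceil\log|\Lambda|\rceil$ bits. Finally, an output exists because $\hat{\mathbf x}$ qualifies, and
$$\mu\|\mathbf x_{(i)}-\mathbf x^\star\|\le\|\mathbf F(\mathbf x_{(i)})\|\le2L\sqrt n\,Q^{-T_i(\sigma)}.\qquad∎$$

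**Lemma 4.** *Consider a sequence of budgets with $\hat B\to\infty$ and $T=T(K,M)>0$, along which $N$ is constant or tends to infinity. Then*
$$\liminf\frac{\log(1/\varepsilon^\star)}{T\log\hat B}\ge1.$$

*Proof.* For large $\hat B$, each event can carry $\lfloor\hat B/4\rfloor$ bits. This is clear if $B\ge\hat B/4$. Otherwise $\lfloor K/M\rfloor\ge2^{\hat B/4}$. In that case, stretch each of the at most $M$ nonempty iterations into a window of $\lfloor K/M\rfloor$ iterations, and encode the message in the time of an empty packet. For fixed $\ell$ we may therefore take $Q=\hat B/\log^2\hat B$.

Take an optimal schedule without empty iterations. Its length is at most $N$. If $N$ is constant, Lemma 3 finishes the proof.

If $N\to\infty$, fix $\ell$ and let $Z=\lceil N/\ell\rceil$. Remove the last $Zn$ iterations and cut the rest into at most $Z$ blocks $\sigma_z$ of length at most $\ell$. By Lemma 1(b), $\sum_zU(\sigma_z)\ge T-2Z$.

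Run L-DNES on each block in turn. By (2) and Lemma 3, the agent with the highest event in $\sigma_z$ obtains a point $\mathbf c\in\Lambda$ with error at most $\theta_z=2\kappa\sqrt n\,Q^{1-U(\sigma_z)}$. It floods $\mathbf c$. Everybody then replaces $\mathbf F$ by $\mathbf F(\mathbf c+\theta_z\,\cdot)/\theta_z$, which satisfies the same assumptions.

The removed iterations pay for the floods. The final error is at most $(2\kappa\sqrt n)^ZQ^{3Z-T}$. By Lemma 1(d), $\limsup Z/T\le2(n-1)^2/\ell$. Let $\ell\to\infty$. ∎

## IV. A MATCHING CONVERSE FOR ALL COMPRESSORS AND TRIGGERS

### A. Construction of the Games

Fix integers $q\ge2$ and $D\ge1$, and put $m=2q$. Words are taken over the alphabet $\{0,\dots,m-1\}^n$. Let $\mathcal U$ be the set of words of length less than $D$. Agent $i$ holds a table $X_i:\mathcal U\to\{0,\dots,m-1\}$. Write $X(u)=(X_1(u),\dots,X_n(u))$. The *true word* $w$, of length $D$, is defined by $w_a=X(w_{<a})$.

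Put $\Gamma=\lceil12\sqrt n/\lambda\rceil$ and $\rho=1/(m\Gamma)$.

**Lemma 5.** *For any tables there is a game satisfying Assumptions 2–4 in which $J_i$ depends only on $X_i$. Any point at distance less than $\rho^D/2$ from its NE determines $w$. Moreover, $\mathbf F$ is $\mu$-strongly monotone and $L$-Lipschitz as a map.*

*Proof.* Let $\mathbf c_u=\sum_{a\le|u|}\rho^au_a$. Let $\psi(\mathbf x)$ equal $1$ for $\|\mathbf x\|_\infty\le1/6$, vanish for $\|\mathbf x\|_\infty\ge1/3$, and be linear in $\|\mathbf x\|_\infty$ in between. Define
$$\psi_u(\mathbf x)=\psi\big((\mathbf x-\mathbf c_u)/\rho^{|u|}\big),\qquad\phi(\mathbf x)=\sum_{u\in\mathcal U}\rho^{|u|+1}\psi_u(\mathbf x)X(u).$$

Words of a common length $a$ have distinct centers in $\rho^a\mathbb Z^n$, so their bumps have disjoint supports. If $v$ properly extends $u$, then $\|\mathbf c_v-\mathbf c_u\|_\infty\le m\rho^{|u|+1}=\rho^{|u|}/\Gamma$. Hence $\psi_u=1$ on the support of $\psi_v$. At almost every point, therefore, at most one $\nabla\psi_u$ is nonzero. It follows that $\phi$ is Lipschitz with constant $6\rho m\sqrt n\le\lambda$.

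Set $\mathbf F(\mathbf x)=\frac{L+\mu}2(\mathbf x-\phi(\mathbf x))$ and $J_i(\mathbf x)=\int_0^{x_i}F_i(y,\mathbf x_{-i})\,dy$. The monotonicity and Lipschitz claims follow.

For $u\in\mathcal U$, the value $\psi_u(\mathbf c_w)$ is $1$ if $u\preceq w$ and $0$ otherwise. So $\phi(\mathbf c_w)=\mathbf c_w$, and the NE is $\mathbf c_w$. Its norm is at most $\sqrt n/\Gamma\le1$. Centers of words of length $D$ are at least $\rho^D$ apart. ∎

From now on the tables are independent and uniform. If $\varepsilon^\star<\rho^D/2$, we can fix the seed and obtain a deterministic protocol that *succeeds* with probability at least $\beta$. Success means that it uses at most $M$ events and every agent finds $w$. Consequently, if this implies $D\log q\le W$ for some $W\geq0$ independent of $D$, then
$$\log(1/\varepsilon^\star)\le1+\Big(1+\frac W{\log q}\Big)\log(2q\Gamma).\tag{4}$$

### B. Dense Cells

A *cell* $(R,A)$ consists of a nonempty set $R$ of tables and a set $A\subseteq\mathcal U$ of *fixed* entries, on which all tables in $R$ agree. The cell is *dense* if, for every $I\subseteq\mathcal U\setminus A$, a uniform table from $R$ takes any prescribed values on $I$ with probability at most $q^{-|I|}$. Define
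$$\Psi(R,A)=|A|+\log\big(m^{|\mathcal U|-|A|}/|R|\big)\ \ge\ |A|.$$
The next lemma is a form of the partition in [14].

**Lemma 6.** *Let a function on a cell $(R,A)$ take at most $\nu$ values. Then $R$ can be partitioned into dense cells $(R',A')$, with $A'\supseteq A$, on each of which the function is constant. For a uniform table from $R$,*
$$\mathbb E\big(\Psi(R',A')-\Psi(R,A)\big)_+\le\log\nu+2.$$

*Proof.* Process each fiber of the function as follows. Choose a maximal $I\subseteq\mathcal U\setminus A$, possibly empty, on which some assignment is shared by at least a fraction $q^{-|I|}$ of the remaining tables. Remove those tables as one cell, with $A'=A\cup I$, and repeat. Maximality makes each cell dense.

Let $y$ be the fraction of $R$ in the fiber, and let $\pi$ be the fraction of the fiber remaining just before the removal. Then $|R'|\ge q^{-|I|}\pi y|R|$. Since $m=2q$, the increase of $\Psi$ is at most $\log(1/y)+\log(1/\pi)$. The first term has mean at most $\log\nu$. The second has mean at most $\int_0^1\log(1/x)\,dx<2$. ∎

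The *depth* of a cell $(R,A)$ is the largest $a\le D$ with $w_{<a}\in A$, or $0$ if there is none. It is random, since it depends on $w$.

**Lemma 7.** *Fix $X_i$. Let the $X_j$, $j\ne i$, be independent and uniform on dense cells $(R_j,A_j)$ with depths $\tau_j$. For every fixed word $u$ with $|u|\le D$,*
$$\mathbb E\Big[\mathbf 1\{u\preceq w\}\,q^{\sum_{j\ne i}(|u|-\tau_j)_+}\Big]\le1.$$

*Proof.* Let $a_j$ be the largest $a\le|u|$ with $u_{<a}\in A_j$, or $0$. The event $u\preceq w$ prescribes $|u|-a_j$ distinct unfixed entries of $X_j$. Its probability is therefore at most $q^{-\sum_j(|u|-a_j)}$. On this event, $\tau_j\ge a_j$. ∎

### C. Analysis of an Arbitrary Trigger

Put $g=\lceil K/M\rceil$, and let all agents be silent after iteration $K$. Call an iteration a *slot* if somebody transmits in it or if it is a multiple of $g$. The *pattern* of an execution is the infinite sequence of sets of transmitters at its slots. Consecutive slots are at most $g$ apart. If there are at most $M$ events, then at most $K'=\min\{K,2M\}$ slots occur by iteration $K$.

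Let $\mathcal S$ be a set of schedules, of lengths between $1$ and $\ell$, such that every infinite sequence of subsets of $\mathcal V$ has exactly one prefix in $\mathcal S$. Every pattern then splits uniquely into *blocks* $\sigma_1,\sigma_2,\ldots\in\mathcal S$. Define
$$H=\ell\sum_{\sigma\in\mathcal S}(|\sigma|+n),\qquad b_0=\log(6H^2q^n\hat B),\qquad V(\sigma)=U(\sigma)+\frac1{n-1}.$$

**Lemma 8.** *Let a deterministic protocol succeed with probability at least $\beta$. Suppose that, in every successful execution, all events lie in the first $Z$ blocks. Then some successful execution satisfies*
$$D\log q\le b_0\sum_{z=1}^ZV(\sigma_z)+\frac{8Z}\beta\max_{\sigma\in\mathcal S}V(\sigma)+\log\frac4\beta.\tag{5}$$
*If $\mathcal S$ consists of all schedules of length $K'$, then also*
$$D\log q\le\Big(b_0+\frac8\beta\Big)T(K,M)+\log\frac{4H}\beta.\tag{6}$$

*Proof.* The difficulty is that the next block depends on all the tables. We therefore analyze every candidate block, in a way that lets information travel only through that block's events.

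*Step 1: states and rehearsals.* For each $z$ we partition the inputs into *states*. A state is a product of $n$ dense cells on which the transcript is constant up to the last slot of block $z$. For $z=0$ there is one state, with no fixed entries and $\Psi=0$ for every agent.

Fix a state, and let $k_0$ be the time of its last slot ($k_0=0$ initially). The *rehearsal* of $\sigma\in\mathcal S$ has one step for each event of $\sigma$ and one *check* for each agent. The events are partially ordered by reaching, and every check lies above all events. Each step produces a symbol.

- *The $c$-th event of agent $i$ in $\sigma$.* The agent supposes that, after $k_0$, it receives exactly the time-stamped packets produced by its in-neighbors in earlier slots of the rehearsal. The symbol is the time and content of its $c$-th transmission after $k_0$ under this supposition. The symbol is $\bot$ if the supposition is not a valid history, or if no such transmission occurs by time $k_0+\ell g$.
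- *The check of agent $i$.* The symbol is $1$ if two conditions hold, and $0$ otherwise. First, the event symbols describe a continuation of the transcript that has pattern $\sigma$, with each event in its assigned slot. Second, agent $i$, when fed this continuation, acts as it prescribes up to its last slot.

After each step, split the acting agent's cell by Lemma 6, applied to the symbol as a function of its table. The *outcome* of the step is the symbol together with the new cell.

The partition used at a step is determined by the outcomes of the steps below it, and it tests only one table. Induction therefore gives the following product property.

> **(P)** Given the outcomes of any downward closed set of steps, the tables are independent, and each is uniform on its owner's latest cell in that set. For an agent with no step in the set, this is its cell in the state.

If $\sigma$ is the actual next block, induction on slots shows that the symbols are the actual transmissions, so all checks equal $1$. Conversely, if all checks equal $1$, induction on iterations shows that the continuation is the actual one. The final products of cells in which all checks equal $1$, over all $\sigma\in\mathcal S$, thus partition the state. These are the new states.

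*Step 2: few entries become fixed.* A symbol takes at most $\ell g2^{B+1}$ values. By Lemma 6, the expected positive increase of $\Psi$ at one step is at most $2\ell\hat B$. The rehearsals from one state have $H/\ell$ steps in total. Let $f_z$ be the number of entries fixed in the rehearsal of the actual block $\sigma_z$. Since $\Psi\ge|A|$,
$$\mathbb E\sum_{z=1}^Zf_z\le2H\hat BZ.\tag{7}$$

*Step 3: newly fixed entries rarely lie deep on the true word.* Let $e$ be a step of agent $i$, and let $I_e$ be the set of entries it fixes. For $j\ne i$, let $\tau_j(e)$ be the depth of the latest cell of $j$ below $e$. Define $\xi_e=0$ if $I_e$ is empty, and otherwise
$$\xi_e=\frac1{|I_e|}\sum_{u\in I_e}\mathbf 1\{u\preceq w\}\,q^{\sum_{j\ne i}(|u|-\tau_j(e))_+}.$$
Conditioning on $X_i$ and on the outcomes below $e$ determines $I_e$. By (P) and Lemma 7, $\xi_e$ has mean at most $1$ given the state.

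Let $\Xi_z$ be the sum of $\xi_e$ over all steps of all rehearsals from the state preceding block $z$. Then $\mathbb E\,\Xi_z\le H$. Put
$$b_z=n+\log_q\big((1+f_z)(1+\Xi_z)\big),\qquad Y_z=\frac{1+f_z}{3H\hat B}+\frac{1+\Xi_z}{2H}.$$
Applying $y\le2^y$ to both summands of $Y_z$ gives $b_z\log q\le b_0+Y_z$. By (7), $\mathbb E\sum_zY_z\le2Z$. So, except with probability at most $\beta/4$,
$$\sum_{z=1}^ZY_z\le8Z/\beta.\tag{8}$$

*Step 4: depths obey the level recursion.* Consider a step $e$ of agent $i$ in the rehearsal of the actual block $\sigma_z$. Let $\tau(e)$ be the depth of its new cell. If the step increases the agent's depth, then $w_{<\tau(e)}\in I_e$. This word has length $\tau(e)-1$, and $|I_e|\xi_e\le f_z\Xi_z$. Hence
$$\sum_{j\ne i}\big(\tau(e)-\tau_j(e)\big)_+\le b_z.\tag{9}$$

Let $\tau^{(z)}$ be the largest depth in the state after block $z$. We claim that every event $e$ of $\sigma_z$ satisfies
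$$\tau(e)\le\tau^{(z-1)}+b_z\,t(e),\tag{10}$$
where levels are computed within $\sigma_z$. If the depth does not increase at $e$, this follows by induction from the monotonicity of levels. If it does, substitute the inductive bounds $\tau_j(e)\le\tau^{(z-1)}+b_zt_j(e)$ into (9) and compare with (1).

For a check, the same substitution uses $U(\sigma_z)$ in place of each $t_j(e)$. Therefore $\tau^{(z)}\le\tau^{(z-1)}+b_zV(\sigma_z)$, and
$$\tau^{(Z)}\log q\le\sum_{z=1}^Z(b_0+Y_z)V(\sigma_z).\tag{11}$$

*Step 5: the output.* Let $\hat w$ be agent 1's answer on the transcript of the final state, followed by silence. On success, $\hat w=w$. Given the state and $X_1$, the word $\hat w$ is determined, so Lemma 7 yields
$$\mathbb E\big[\mathbf 1\{\hat w=w\}\,q^{D-\tau^{(Z)}}\big]\le1.$$
By Markov's inequality, some successful execution satisfies both (8) and $q^{D-\tau^{(Z)}}\le4/\beta$. With (11), this proves (5).

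For (6), take $Z=1$. For each $\sigma\in\mathcal S$, choose $i\ne j$ with $t_j(i,K'+1)=T(\sigma)$. Let $\hat w_\sigma$ be the answer of $i$ when it receives exactly the rehearsed packets of its in-neighbors, chosen arbitrarily if these are invalid. It is determined by $X_i$ and the outcomes of the events reaching $(i,K'+1)$, which form a downward closed set. Let $\tau_\sigma$ be the depth of the latest cell of $j$ in that set. By (P) and Lemma 7,
$$\mathbb E\sum_{\sigma\in\mathcal S}\mathbf 1\{\hat w_\sigma=w\}\,q^{D-\tau_\sigma}\le H.$$
So some successful execution satisfies both (8) and $q^{D-\tau_{\sigma_1}}\le4H/\beta$. By (10), $\tau_{\sigma_1}\le b_1T(\sigma_1)\le b_1T(K,M)$. This proves (6). ∎

### D. The Optimal Error

**Theorem 1.** *Fix $G$, $\mu<L$ and $\beta$, and let Assumptions 1–4 hold. As $\hat B=2+B+\log(1+K/M)\to\infty$,*
$$\log\frac1{\varepsilon^\star(K,M,B)}=(1+o(1))\,T(K,M)\log\hat B,$$
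*uniformly over all $(K,M,B)$ with $T(K,M)>0$. Deterministic protocols attain this value. The same formula holds on the subclass where $\mathbf F$ is $\mu$-strongly monotone and $L$-Lipschitz.*

*Proof.* Every sequence of budgets has a subsequence on which $N$ is constant or tends to infinity, so it suffices to treat these two cases. Lemma 4 gives achievability. For the converse, fix $q$ and write $T=T(K,M)$.

If $N$ is constant, then $K'\le2N$, so $H$ in (6) is bounded. By (4) and (6),
$$\limsup\frac{\log(1/\varepsilon^\star)}{T\log\hat B}\le\frac{\log(2q\Gamma)}{\log q}.$$

If $N\to\infty$, let $\mathcal S$ consist of all schedules of a fixed length $\ell$, and take $Z=\lceil K'/\ell\rceil$. Again $H$ is constant. Lemma 1(e) gives $\sum_zV(\sigma_z)\le T+7Z$, and Lemma 1(d) gives $\limsup Z/T\le4n^2/\ell$. By (4) and (5), the same limit superior is at most
$$\Big(1+\frac{28n^2}\ell\Big)\frac{\log(2q\Gamma)}{\log q}.$$

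Let $\ell,q\to\infty$, noting that $\Gamma$ does not depend on $q$. The games of Lemma 5 lie in the stated subclass. ∎

**Remark 1.** The exponent does not depend on $\mu$ or $L$. When $B\ge\hat B/4$, the protocol of Lemma 4 transmits at times fixed in advance. In that range no trigger, deterministic or stochastic, improves the worst-case exponent of the best fixed schedule. This is consistent with the gains observed in [1], which concern particular algorithms on one quadratic game.

## V. THE EXCHANGE RATE BETWEEN EVENTS AND BITS

### A. The Number of Events

For $K\ge M$, Lemma 1(a) gives $T(K,M)=T(M,M)$. By superadditivity, the limit $\chi(G)=\lim_{M\to\infty}M/T(M,M)$ exists.

**Theorem 2.** *In the setting of Theorem 1, if $K\ge M\to\infty$ and $\hat B\to\infty$, then*
$$M\log\hat B=(1+o(1))\,\chi(G)\log(1/\varepsilon^\star).$$
*Moreover, $\binom n2\le\chi(G)\le2(n-1)^2$, and $\chi(G)=\binom n2$ if and only if $G$ has a directed Hamiltonian cycle.*

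*Proof.* The first claim is Theorem 1, and the upper bound on $\chi$ is Lemma 1(d).

Put $c=1/\binom n2$. Number the events of a schedule in time order, breaking ties arbitrarily. Let $y_k$ be the largest level among the first $k$ events, with $y_k=0$ for $k\le0$. The nonzero values $t_j(e)$ come from distinct earlier events. Since $y_k$ is nondecreasing, (2) gives
$$(n-1)y_k\le1+y_{k-1}+\dots+y_{k-n+1}.\tag{12}$$
Every affine sequence with slope $c$ satisfies (12) with equality. Hence $y_k\le c(k+n)$, that is,
$$U(\sigma)\le c(|\sigma|+n).\tag{13}$$
This proves $\chi\ge\binom n2$.

Suppose $G$ is Hamiltonian. Let the agents transmit in cyclic order, one per iteration. The levels satisfy $t_k=\Phi(t_{k-1},\dots,t_{k-n+1})$, with $t_k=0$ for $k\le0$. The sequence $ck$ solves the same recursion, so $t_k\ge ck$. Lemma 1(c) then gives $\chi=\binom n2$.

Suppose $G$ is not Hamiltonian. Call event $k$ *perfect* if events $k-1,\dots,k-n+1$ belong to the $n-1$ other agents, one each, and all reach it. In that case, event $k-1$ reaches event $k$ directly along an edge, since no event lies between them. So $n$ consecutive perfect events would trace a Hamiltonian cycle. Hence every $n$ consecutive events include an imperfect one.

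Assume that the deficit $ck+a-y_k$ is nonnegative for all $k\ge k_1$, where $k_1\geq0$. Choose an imperfect event $l\in[k_1+n,k_1+2n)$. In the bound (12) for its level, $y_{l-n+1}$ can be replaced by $y_{l-n}$. Also $y_{l-1}\le cl+a-c$. So the deficit at $l$ is at least $c/(n-1)$.

By (12), the next $n-1$ deficits are at least $\eta=c/(n-1)^2$, and then so are all later ones. Thus $a$ can be lowered by $\eta$ after every $2n$ events. It follows that $1/\chi\le c-\eta/(2n)<c$. ∎

### B. Communication Rate and Convergence Rate

The communication rate of [1] is $M/(nK)$. For $p\in(0,1]$, superadditivity shows that $\gamma(p)=\lim_{K\to\infty}T(K,\lfloor pnK\rfloor)/K$ exists.

**Theorem 3.** *In the setting of Theorem 1, fix $p$ and let $K,B\to\infty$. Then*
$$\varepsilon^\star(K,\lfloor pnK\rfloor,B)^{1/K}=B^{-\gamma(p)+o(1)},$$
*where*
$$\frac1{2(n-1)(\bar d+1/p)}\le\gamma(p)\le\frac1{n-1}\min\Big\{\frac1{\bar d},\,2p\Big\}.$$
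*Moreover, $\gamma(1)=1/((n-1)\bar d)$, and $\gamma(p)=pn/\chi(G)$ for $p\le1/n$.*

*Proof.* The first claim is Theorem 1. The bound $2p/(n-1)$ follows from (13), and the formula for $p\le1/n$ follows from the definition of $\chi$.

By Lemma 1(a), the best schedule at $p=1$ lets everybody transmit in every iteration. In it, $t_j(i,k)=t(j,k-d(j,i))$, with level $0$ at nonpositive times. Put $a_i=\frac1n\sum_ld(l,i)$ and $v=1/((n-1)\bar d)$. The triangle inequality gives $d(j,i)+a_j-a_i\ge0$, and
$$\sum_{j\neq i}\big(d(j,i)+a_j-a_i\big)=\sum_ja_j=1/v.$$
Thus $v(k-a_i)$ solves the level recursion. By monotonicity and translation invariance of $\Phi$, it differs from $t(i,k)$ by a bounded amount. Hence $\gamma(p)\le\gamma(1)=v$.

For the lower bound, choose by averaging a hub $o$ such that $r_i=d(i,o)+d(o,i)$ satisfies $\sum_ir_i\le2(n-1)\bar d$. Let $P=\lceil2/p\rceil$. Agent $i$ transmits at all positive times $aP-d(i,o)$ and $aP+d(o,i)$, $a\in\mathbb Z$. The communication rate is at most $p$.

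Put $c_i=\lceil r_i/P\rceil$ and $v'=1/\sum_ic_i$. We claim that the event of $i$ at time $aP-d(i,o)$ has level at least $v'(a-c_i)$. Through the hub, it is reached by the event of each $j\ne i$ at time $(a-c_i)P-d(j,o)$, provided that time is positive. By induction, $t_j\ge v'(a-c_i-c_j)$. If that time is not positive, the same bound holds because its right side is nonpositive. Equation (1) now gives the claim.

Every event reaches all agents within a bounded time. Therefore $\gamma(p)\ge1/(P\sum_ic_i)$. Finally, $P\sum_ic_i\le2(n-1)(\bar d+1/p)$. ∎

### C. Packets of Arbitrary Length

**Theorem 4.** *Under Assumptions 1–4, there is a constant $C$, depending only on $\beta$, such that for all $G,K,M,B$,*
$$\log\frac1{\varepsilon^\star}\le C\,(M+n)\,\frac{\log\hat B+n\log(n/\lambda)}{n^2}.$$
*This also holds on the subclass where $\mathbf F$ is $\mu$-strongly monotone and $L$-Lipschitz.*

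*Proof.* End a block as soon as its number of slots plus its number of events is at least $n$. A block then has at most $n$ slots and fewer than $2n$ events, and it is determined by its events. So $H\le3n^2(n^2+1)^{2n}$, and (13) gives $V\le7/(n-1)$.

A successful execution has at most $3M$ slots and events together by iteration $K$, so $Z=\lceil3M/n\rceil$ suffices. Take $q=\Gamma$. Then $\log(2q\Gamma)\le3\log q$ and $b_0=O(\log\hat B+n\log(n/\lambda))$. Apply (4) and (5). ∎

**Remark 2.** On this subclass, compare with standard quantized gradient play, in the manner of [6]. If $\|\mathbf x-\mathbf x^\star\|\le r$, round each $F_i(\mathbf x)$ to accuracy $\mu r/(4\sqrt n)$, gather and flood the values, and take a step of size $\mu/L^2$. The new error is at most
$$\big(\sqrt{1-\kappa^{-2}}+\kappa^{-2}/4\big)r\le(1-\kappa^{-2}/4)r.$$
This uses $O(\kappa^2n\log(1/\varepsilon))$ events, with packets of $O(n\log(n\kappa))$ bits. For fixed $\kappa>1$ and small $\varepsilon$, Theorem 4 shows that every protocol with $\hat B\le2^n$ needs $\Omega(n\log(1/\varepsilon)/\log n)$ events. Compressing from $2^n$ bits down to $O(n\log n)$ bits therefore costs at most a factor $O(\log n)$ in events.

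### D. Smoother Games

For an integer $s\ge2$, define $T_s(K,M)$ as in Definition 2, with $s\Phi$ in place of $\Phi$.

**Theorem 5.** *Let Assumptions 1–4 hold. Restrict to games in which each $F_i$ is $C^s$, with all partial derivatives of orders $2,\dots,s$ bounded by a given $L'>0$. For fixed $K$ and $M$, the optimal error on this class is $B^{-T_s(K,M)+o(1)}$ as $B\to\infty$.*

*Proof.* *Achievability.* Run L-DNES on an optimal schedule. At an event of level $t$, use $\delta_i=c_0Q^{-t/s}$. Choose the constant $c_0\le1$ so that Taylor polynomials of $F_i$ of degree $s-1$ have error at most $LQ^{-t}/4$ on balls of radius $\delta_i$. Take $h=c_0Q^{-U}/(4n\kappa)$, where $U$ is the largest level.

With each point of $P_e$, send its Taylor polynomial, rounded so that the total error on the ball is at most $LQ^{-t}/2$. This costs $O(\log Q)$ bits per point. The receiver's set $C_i$ now consists of the net points that lie in one of these balls and at which its polynomial has absolute value at most $LQ^{-t}$.

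This set contains $\hat{\mathbf x}$, and $|F_i|\le2LQ^{-t}$ on it. The invariant in the proof of Lemma 3 is therefore preserved. By Lemma 2, a list has $O(Q^{\sum_j(t/s-t_j)_+})=O(Q)$ points. With $Q=B/\log^2B$, the error is $O(Q^{-T_s})$.

*Converse.* Index the table entries by pairs $(a,u)$ with $1\le a\le D$ and $|u|=\lfloor(a-1)/s\rfloor$. Let $w_a=X(a,u)$, where $u$ is the prefix of $w$ of that length. In Lemma 5, use a smooth $\psi$ with the same plateau and support, and set
$$\phi=\sum_{(a,u)}\rho^a\psi_uX(a,u).$$
The derivatives of distinct bumps are never nonzero at the same point, each bump occurs at most $s$ times, and $a\ge s|u|+1$. So all derivatives of $\phi$ of orders $1,\dots,s$ are $O(m\rho)=O(1/\Gamma)$. A large $\Gamma$, independent of $q$ and $D$, puts the game in the class. Its NE is again $\mathbf c_w$.

Define the depth of a cell as the largest $a$ for which the entry producing $w_a$ is fixed. Lemmas 6 and 7 keep their proofs. In $\xi_e$, use the word $u$ of each newly fixed pair. Since $|u|\ge a/s-1$, inequality (9) becomes
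$$\sum_{j\neq i}\big(\tau(e)/s-\tau_j(e)\big)_+\le b_1.$$
Starting from depth $0$, this gives (10) with the new levels, and hence (6) with $T_s$. Apply (4), let $B\to\infty$, and then let $q\to\infty$. ∎

## VI. EXAMPLES

**Complete graph.** Let $K\ge M$, and let $s=1$ denote the Lipschitz class, so that $T_1=T$. Define $z_k=s\Phi(z_{k-1},\dots,z_{k-n+1})$, with $z_k=0$ for $k\le0$. This sequence is nondecreasing, and by induction the $k$-th event of any schedule has level at most $z_k$. Some agent has no event after the $(M-n+1)$-th, so $T_s(K,M)\le z_{M-n+1}$. Taking turns attains this bound.

For three players and fixed $K\geq M$, the packet length that is necessary and sufficient for accuracy $\varepsilon$ is given below, up to factors $\varepsilon^{o(1)}$.

| Events $M$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Lipschitz mapping | $\varepsilon^{-2}$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-8/9}$ | $\varepsilon^{-16/23}$ |
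| Bounded second derivatives | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/4}$ | $\varepsilon^{-1/6}$ |

**Directed ring.** Here $\bar d=n/2$ and $\chi=\binom n2$. Theorem 3 and monotonicity in $p$ give
$$\gamma(p)=\frac2{n-1}\min\Big\{p,\frac1n\Big\}.$$
On the ring, all but a fraction $1/n$ of the transmissions can be dropped without changing the convergence exponent. On the complete graph, the same reduction divides the exponent by $n/2$.

## VII. CONCLUSION AND FUTURE WORK

For Lipschitz, restricted strongly monotone games on a fixed digraph, the recursion (1) determines the worst-case trade-off among iterations, events and packet length as $\hat B\to\infty$. Triggers enter the leading term only through their timing bits, and Hamiltonian graphs need the fewest events.

L-DNES serves as a benchmark and is not intended for implementation: it enumerates a net, and the bound on its packet length has a constant exponential in $n\log(n\kappa)$. For short packets, the gap of $\log n$ in Remark 2 and the dependence on $\kappa$ are not settled here. Time-varying graphs and shared constraints are further directions.

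## REFERENCES

[1] X. Chen, W. Huo, Y. Wu, S. Dey, and L. Shi, "An efficient distributed Nash equilibrium seeking with compressed and event-triggered communication," arXiv:2311.13994, 2023.

[2] X. Chen et al., "Linear convergent distributed Nash equilibrium seeking with compression," arXiv:2211.07849, 2022.

[3] Z. Chen, J. Ma, S. Liang, and L. Li, "Distributed Nash equilibrium seeking under quantization communication," arXiv:2106.16002, 2021.

[4] Z. Ren, C. Jiang, L. Wang, Y. Liu, and K. Ding, "Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels," arXiv:2608.12022, 2026.

[5] W. Huo, K. F. E. Tsang, Y. Yan, K. H. Johansson, and L. Shi, "Distributed Nash equilibrium seeking with stochastic event-triggered mechanism," arXiv:2304.10338, 2023.

[6] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[7] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146, 2024.

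[8] T. Roughgarden and O. Weinstein, "On the communication complexity of approximate fixed points," *Proc. FOCS*, 2016.

[9] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[10] A. Chakrabarti, G. Cormode, and A. McGregor, "Robust lower bounds for communication and stream computation," *Proc. STOC*, 2008.

[11] T. M. Chan and E. Y. Chen, "Multi-pass geometric algorithms," *Discrete Comput. Geom.*, 2007.

[12] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," arXiv:1903.05617, 2019.

[13] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," *IEEE Trans. Autom. Control*, 2020.

[14] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," *Proc. FOCS*, 2017.

[15] X. Mao, G. Yang, and J. Zhang, "Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing," *Proc. ITCS*, 2025.
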